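# How Many Calls to a Supervised Learner Does an Interpretable Causal Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised learner for an interpretable model family can be used to predict individual treatment effects (ITEs) by training it to imitate a blackbox causal model. The resulting guarantee is relative to the best predictor of *outcomes* in the family, which may be far worse than the best predictor of *effects*. We ask whether calling the same learner repeatedly can close this gap, and we determine the exact exponent of the tradeoff. Outcome error is the sum of an effect error and a baseline error. For a family of $N$ models, reducing the weight of the baseline error in the guarantee from $1$ to $\theta$ takes $N^{1-\theta}$ calls, up to factors polynomial in $\log N$ and the inverse tolerance. The upper bound runs simulated tempering on the training labels. The lower bound holds for every randomized procedure that adaptively relabels and reweights the data. In particular, no procedure making $N^{o(1)}$ calls can improve on the weight attained by a single call.

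## 1 Introduction

Models that guide treatment decisions should predict the effect of the treatment, and a domain expert should be able to inspect them. Kim and Bastani (2019) give a general recipe for obtaining both properties. It takes a least-squares learner $\mathcal A$ for any family $\mathcal M$ of interpretable models $f(x,t)$, together with a blackbox *oracle model* $f^*$. It labels each individual under both treatments using $f^*$, calls $\mathcal A$ once, and predicts the ITE by $\hat f(x,1)-\hat f(x,0)$. Nothing about $\mathcal M$ or the inner workings of $\mathcal A$ needs to be known.

However, their bound compares $\hat f$ to the model with the smallest outcome error in a randomized controlled trial (RCT). This error splits into two parts:
$$4\epsilon_{\rm RCT}(h)=\epsilon_{\rm PEHE}(h)+\epsilon_{\rm base}(h).$$
The first is the error in the effect $h(x,1)-h(x,0)$. The second is the error in the baseline $h(x,1)+h(x,0)$, which plays no role in predicting effects. A small model may describe exactly who benefits from a drug and still be a poor model of prognosis. The guarantee is then weak, even though $\mathcal M$ contains a perfect ITE predictor.

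Can we use $\mathcal A$ more cleverly? For a weight $\theta\in(0,1)$, we would like a model $\hat f\in\mathcal M$ satisfying
$$\epsilon_{\rm PEHE}(\hat f)\le\min_{h\in\mathcal M}\big\{\epsilon_{\rm PEHE}(h)+\theta\,\epsilon_{\rm base}(h)\big\}+\eta. \tag{1}$$
Given a perfect oracle model, one call attains $\theta=1$. As $\theta\to0$, we compete with the best ITE predictor in the family. The obstacle is that $\mathcal A$ minimizes a sum of losses on separate predictions, whereas the effect error couples two predictions.

We show that if $|\mathcal M|\le N$, then the number of calls required for (1) is
$$N^{1-\theta},$$
up to factors polynomial in $\log N$ and $1/\eta$. For example, halving the weight of the baseline error costs about $\sqrt N$ calls.

First, we give an algorithm that attains this bound for every family. It shifts both labels of each individual by a common amount, which leaves the effects unchanged, and searches over the shifts with a Markov chain. It examines only a vanishing fraction of the family. We also bound its error when $f^*$ is imperfect.

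Second, we prove a matching lower bound. It allows arbitrary adaptively chosen datasets. It holds even when $f^*$ is perfect and $\mathcal M$ contains a model with zero effect error.

Finally, we observe that this cost comes from insisting on a single model from the family. A weighted average of $O(1/\theta)$ models attains weight $\theta$ with $O(1/\theta)$ calls.

**Related work.** The closest work is Kim and Bastani (2019). We know of no earlier guarantee with $\theta<1$ that outputs a member of an arbitrary family without enumerating it, and of no lower bound on the number of calls.

Separating effects from baselines is a standard idea (Tian et al., 2014). It underlies the R-learner (Nie and Wager, 2021), the DR-learner (Kennedy, 2023), orthogonal statistical learning (Foster and Syrgkanis, 2023), and causal distillation trees (Huang et al., 2025). These methods assume a learner that optimizes directly over a family of *effect* functions. Our results measure the cost of building one from a learner for *outcome* functions. Gu (2026) studies the optimal use of a blackbox learner in terms of statistical error rather than calls. Weighted least-squares oracles are also standard in contextual bandits (Foster et al., 2018).

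Geometrically, a call to $\mathcal A$ is a nearest-neighbor query. Recent work reconstructs an entire hidden set from such queries (Prabhu and Woodruff, 2024; Black and So, 2026; arXiv:2612.13902). Reconstruction takes at least $N$ queries, so it cannot give our bound. Randomly perturbed queries appear in Panigrahy (2006).

Our algorithm uses simulated tempering (Marinari and Parisi, 1992), which Ge et al. (2018) analyze for Gaussian mixtures. We bound a hitting time rather than a mixing time, in the spirit of the electrical network method (Chandra et al., 1989). Our lower bound uses a version of the Gaussian codebook of Shannon (1959).

## 2 Preliminaries

Each individual has covariates $x\sim p$ and potential outcomes $Y_0,Y_1\in[0,1]$. Let $m(x,t)=\mathbb E[Y_t\mid x]$. A *model* is a function $f:\mathcal X\times\{0,1\}\to[0,1]$. Its effect and baseline are
$$\tau_f(x)=f(x,1)-f(x,0),\qquad \beta_f(x)=f(x,1)+f(x,0).$$

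**Definition 2.1.** The *effect error* (precision in estimation of heterogeneous effect), *baseline error*, and *weighted error* of $f$ are
$$\epsilon_{\rm PEHE}(f)=\mathbb E_p[(\tau_f-\tau_m)^2],\qquad \epsilon_{\rm base}(f)=\mathbb E_p[(\beta_f-\beta_m)^2],\qquad \epsilon_\theta=\epsilon_{\rm PEHE}+\theta\,\epsilon_{\rm base}.$$

The RCT error is $\epsilon_{\rm RCT}(f)=\frac12\sum_t\mathbb E_p[(f(x,t)-m(x,t))^2]$. By the parallelogram law, $\epsilon_1=4\epsilon_{\rm RCT}$.

Like Kim and Bastani, we assume that the learner is exact.

**Assumption 2.2.** The family $\mathcal M$ has at most $N$ models. Given any finite list $D$ of triples $(x,t,y)$ with $y\in\mathbb R$, the learner returns
$$\mathcal A(D)\in\operatorname*{arg\,min}_{f\in\mathcal M}\sum_{(x,t,y)\in D}(f(x,t)-y)^2.$$

Triples may be repeated, so $\mathcal A$ also solves weighted problems. Labels may lie outside $[0,1]$. We discuss infinite families in Section 4.

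**Definition 2.3.** A *reduction* is a randomized algorithm that knows $N$, samples from $p$, evaluates $f^*$, calls $\mathcal A$, and evaluates the models that $\mathcal A$ returns. The *call complexity* $Q^\star(N,\theta,\eta)$ is the least worst-case number of calls made by a reduction with the following guarantee: on every instance with $f^*=m$, it outputs $\hat f\in\mathcal M$ satisfying (1) with probability at least $2/3$.

We write $|\cdot|$ for the Euclidean norm. We write $\gamma_{c,s}$ for both the distribution $\mathcal N(c,s^2I_n)$ and its density.

## 3 Learning Effects by Shifting Baselines

Fix covariates $x_1,\dots,x_n$. We represent a model $f$ by two vectors in $\mathbb R^n$:
$$a_f=\Big(\frac{\tau_f(x_i)-\tau_{f^*}(x_i)}{2\sqrt n}\Big)_{i\le n},\qquad b_f=\Big(\frac{\beta_f(x_i)-\beta_{f^*}(x_i)}{2\sqrt n}\Big)_{i\le n}.$$
Then $f(x_i,t)-f^*(x_i,t)=\sqrt n\,(b_{f,i}+(2t-1)a_{f,i})$, and $|a_f|^2+|b_f|^2\le1$. Our goal is to make $|a_f|$ small.

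For a shift $v\in\mathbb R^n$, let
$$f_v=\mathcal A\Big(\big\{(x_i,\,t,\,f^*(x_i,t)+\sqrt n\,v_i):i\le n,\ t\in\{0,1\}\big\}\Big).$$
The model $f_0$ is the output of Kim and Bastani's algorithm. The mean training loss of $f_v$ is
$$\ell(v)=\min_{f\in\mathcal M}\big\{|a_f|^2+|b_f-v|^2\big\},$$
so one call evaluates $\ell(v)$.

If we knew the baseline vector $b_h$ of a good model $h$, then the shift $v=b_h$ would give $|a_{f_v}|\le|a_h|$. We do not know it, so we must search. Given a target $E$ for $|a_f|^2$, we use the potential
$$\Psi(v)=\theta|v|^2+(1-\theta)(\ell(v)-E)$$
and the unnormalized densities
$$\pi_s(v)=(2\pi s^2)^{-n/2}\exp\big(-\Psi(v)/(2s^2)\big).$$

Given $\eta,\delta\in(0,1/2]$, set $r=\eta/16$, $\kappa=2\times10^{-5}$, $K=\lceil\log_2(1/r)\rceil$, and
$$s_j=4e^{-j/\sqrt n},\qquad J=\big\lceil\sqrt n\log(13\sqrt n/r)\big\rceil,\qquad Q=\big\lceil1000\,\kappa^{-1}n(J+1)^2N^{1-\theta}\big\rceil.$$

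> **Algorithm 1.** Learning an effect model by shifting baselines.
>
> **procedure** Search($E$)
> 1. Set $j\gets0$, draw $v\sim\gamma_{0,s_0}$, and compute $f_v$.
> 2. Repeat $Q$ times:
>    - Draw $Z\sim\gamma_{0,1}$. Choose $(j',v')$ uniformly from $(j,\,v+s_jZ/\sqrt n)$, $(j+1,v)$, and $(j-1,v)$.
>    - If $0\le j'\le J$, move to $(j',v')$ with probability $\min\{1,\pi_{s_{j'}}(v')/\pi_{s_j}(v)\}$.
> 3. Return the model with the smallest $|a_f|$ among those seen.
>
> **procedure** LearnEffect
> 1. Set $\hat f\gets f_0$ and $[E_-,E_+]\gets[0,1]$.
> 2. Repeat $K$ times:
>    - Set $E\gets(E_-+E_+)/2$, and run Search($E$) independently $\lceil\log_2(K/\delta)\rceil$ times.
>    - If some run returns $f$ with $|a_f|^2\le E$, set $\hat f\gets f$ and $E_+\gets E$. Otherwise set $E_-\gets E$.
> 3. Return $\hat f$.

## 4 Theoretical Guarantees

We first show that the unsuccessful shifts have small mass under $\pi_s$, and that $\pi_s$ lies above a Gaussian centered at a successful shift. We then use these facts to bound the search time and the error of $\hat f$.

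**The potential.** Define
$$d(v)=\min_{f\in\mathcal M}|v-b_f|,\qquad B=\{v:\ell(v)-E>d(v)^2\},\qquad {\rm OPT}=\min_{h\in\mathcal M}\{|a_h|^2+\theta|b_h|^2\}.$$

**Lemma 4.1.** *The following hold.*

1. *If $v\notin B$, then $|a_{f_v}|^2\le E$.*
2. *For every $s>0$, we have $\int_B\pi_s\le N^{1-\theta}$.*
3. *If $E\ge{\rm OPT}+3r$, there is a point $c$ with $|c|\le1$ such that $\pi_s\ge\gamma_{c,s}$ pointwise for every $s>0$, and no point of $B$ is within distance $r$ of $c$.*

The proof is in Appendix A.1. Part 3 explains the choice of $\Psi$.

**Search time.** The chain need not mix, since $\pi_s$ may have many well-separated modes. By part 3, however, its conductances dominate those of a chain that descends quickly to $c$. By part 2, the region in which it can be delayed has mass at most $N^{1-\theta}$ at each level.

**Lemma 4.2.** *If $E\ge{\rm OPT}+3r$, then Search($E$) returns a model with $|a_f|^2\le E$ with probability at least $1/2$.*

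The proof is in Appendix A.2.

**Error bound.**

**Theorem 4.3.** *Algorithm 1 makes $O\big(N^{1-\theta}n^2\log^4(n/(\eta\delta))\big)$ calls to $\mathcal A$, with an absolute implied constant. With probability at least $1-\delta$, its output satisfies*
$$4|a_{\hat f}|^2\le4\,{\rm OPT}+\eta. \tag{2}$$
*If the $x_i$ are drawn i.i.d. from $p$, independently of $f^*$, then with probability at least $1-2\delta$,*
$$\sqrt{\epsilon_{\rm PEHE}(\hat f)}\le\sqrt{\min_{h\in\mathcal M}\epsilon_\theta(h)+\eta+G(n)}+2\sqrt{\epsilon_\theta(f^*)},\qquad G(n)=\sqrt{\frac{32\log(2N/\delta)}{n}}.$$
*In particular, $Q^\star(N,\theta,\eta)\le N^{1-\theta}\,{\rm poly}(\log N,1/\eta)$.*

The proof is in Appendix A.3.

**Discussion.** The bound has the same three ingredients as that of Kim and Bastani: the error of the best interpretable model, the error of the oracle model, and a generalization term. The baseline errors of both the interpretable model and the oracle model now carry weight $\theta$.

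The number of calls depends only on the number of distinguishable baselines. Suppose that $\mathcal M$ is infinite, that $\mathcal A$ still returns exact minimizers, and that the vectors $b_f$ are covered by $N'$ balls of radius $r/(9n)$. Then the call bound and (2) hold with $N=eN'$ (Appendix A.3). This extension applies to families with real-valued parameters.

## 5 Lower Bound

Algorithm 1 uses a restricted kind of dataset. A general reduction could also change the effects in its labels, drop individuals, or weight the two treatment arms differently. None of these options improves the exponent.

**Theorem 5.1.** *Fix $\theta\in(0,1)$.*

1. *There is $c_\theta>0$ such that, for all large $N$,*
$$Q^\star\big(N,\theta,\,c_\theta\log^{-4}N\big)\ge c_\theta\big(N/\log^7N\big)^{1-\theta}.$$
2. *For every $\omega\in(0,1-\theta)$, there is a constant $\eta>0$ such that $Q^\star(N,\theta,\eta)\ge N^{1-\theta-\omega}$ for all large $N$.*

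*Both bounds hold even if $\mathcal M$ contains a model with zero effect error, and the reduction knows $p$ and every other model in $\mathcal M$.*

**The construction.** The hidden model has the correct effect and a random Gaussian baseline. The other models are decoys. Their baselines form a Gaussian codebook of variance slightly below $1-\theta$, and their effect error is slightly above $\theta$ in the same units. Each decoy concentrates its effect error on a small set of individuals. For any weighting of the data, some decoy therefore places this error where the weights are smallest.

The following lemma shows that the reduced variance of the codebook pays for the effect error, whatever the weights and labels are.

**Lemma 5.2.** *Let $\Omega\subset\mathbb R^n$ be compact and convex. Let $q(z)$ equal $\sum_xw_xz_x^2$ plus an affine function, where all $w_x\ge0$ and at least $n-k$ of them are at least $w_*\ge0$. Let $\sigma,\alpha\in(0,1)$ and $\xi\in(0,1/2]$ satisfy*
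$$e^{-\xi^2(n-k)/4}\le\xi\alpha, \tag{3}$$
*and put $\bar n=(1-\xi)^2(n-k)$. For every $y$, if $\gamma_{0,1}\{z\in\Omega:q(z)<y\}\ge\alpha$, then*
$$\gamma_{0,\sigma}\{z\in\Omega:q(z)<y-(1-\sigma^2)\bar nw_*\}\ge(\alpha/2)^{1/\sigma^2}.$$

Take $\alpha\approx1/Q$ and $\sigma^2\approx1-\theta$. Then about $Q^{1/(1-\theta)}$ codewords suffice to hide the good model from $Q$ calls. Lemma 5.2 is proved in Appendix A.4 and Theorem 5.1 in Appendix A.5.

Combining Theorems 4.3 and 5.1 gives the exponent.

**Corollary 5.3.** *For every $\theta\in(0,1)$,*
$$\lim_{\eta\to0}\liminf_{N\to\infty}\frac{\log Q^\star(N,\theta,\eta)}{\log N}=\lim_{\eta\to0}\limsup_{N\to\infty}\frac{\log Q^\star(N,\theta,\eta)}{\log N}=1-\theta.$$

**Discussion.** If models are described by $S$ bits, every fixed improvement over $\theta=1$ needs exponentially many calls in $S$. In this sense, Kim and Bastani's single call is optimal among efficient reductions that work for every learner. Particular families may of course admit faster specialized algorithms.

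The situation changes if we accept an ensemble in place of one interpretable model.

**Proposition 5.4.** *With $L$ calls, one can compute a convex combination $g$ of $L$ models in $\mathcal M$ such that $|a_g|^2\le|a_h|^2+\frac4{L+3}|b_h|^2$ for every $h\in\mathcal M$.*

The proof, in Appendix A.6, adapts the classical greedy argument of Jones (1992) and Lee et al. (1996). For example, weight $1/2$ takes five calls if we accept an average of five models, and about $\sqrt N$ calls if we require a single model.

## 6 Conclusion

We have determined the exponent of the number of calls needed to turn an arbitrary least-squares learner into one that competes with the best treatment effect models in its family. Our results concern worst-case families and exact learners. We have not optimized the polynomial factors or evaluated the algorithm empirically. Two remaining questions are how the tradeoff changes for approximate learners, and how many rounds of adaptivity are needed.

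## A Proofs

### A.1 Proof of Lemma 4.1

*Part 1.* If $v\notin B$, then
$$|a_{f_v}|^2=\ell(v)-|v-b_{f_v}|^2\le\ell(v)-d(v)^2\le E.$$

*Part 2.* On $B$, we have $\Psi(v)\ge\theta|v|^2+(1-\theta)d(v)^2$. By Hölder's inequality,
$$\int_B\pi_s\le\int\gamma_{0,s}^{\,\theta}\Big(\max_f\gamma_{b_f,s}\Big)^{1-\theta}\le\Big(\int\max_f\gamma_{b_f,s}\Big)^{1-\theta}\le N^{1-\theta}. \tag{4}$$
Since $\ell\ge d^2$ everywhere, the same calculation shows that $\pi_s$ is integrable on all of $\mathbb R^n$.

*Part 3.* Let $h$ attain ${\rm OPT}$, and let $c=(1-\theta)b_h$. Then
$$\ell(v)-E\le|v-b_h|^2-\theta|b_h|^2-3r. \tag{5}$$
It follows that
$$\Psi(v)\le\theta|v|^2+(1-\theta)\big(|v-b_h|^2-\theta|b_h|^2\big)=|v-c|^2,$$
so $\pi_s\ge\gamma_{c,s}$. If $|v-c|\le r$, then
$$|v-b_h|^2\le(\theta|b_h|+r)^2\le\theta|b_h|^2+3r.$$
By (5), $\ell(v)\le E$, so $v\notin B$. ∎

### A.2 Proof of Lemma 4.2

We use Theorem 1 of Andrieu et al. (2024), specialized to a Gaussian target. It states that the Metropolis chain for $\gamma_{c,s}$ with proposal increments $\mathcal N(0,s^2I_n/n)$ has spectral gap at least $1.972\times10^{-4}e^{-2}/n\ge\kappa/n$. Thus, writing $k_s$ for the density of the increment, every bounded measurable $u$ satisfies
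$$\frac12\iint(u(v)-u(v'))^2\,k_s(v-v')\min\{\gamma_{c,s}(v),\gamma_{c,s}(v')\}\,dv\,dv'\ge\frac\kappa n\operatorname{Var}_{\gamma_{c,s}}(u). \tag{6}$$

Let $P$ be the transition kernel of Search. It is reversible with respect to the finite measure $\Pi$ on $\{0,\dots,J\}\times\mathbb R^n$ with density $\pi_{s_j}(v)$. Let $H\ge0$ be the first time at which $v\notin B$, and define
$$u(j,v)=u_j(v)=\frac1Q\,\mathbb E_{(j,v)}[\min\{H,Q\}].$$
By part 1 of Lemma 4.1 and Markov's inequality, Search fails with probability at most $\int u_0\,d\gamma_{0,s_0}$. We bound this quantity through the Dirichlet form $\mathcal E=\int u\,(u-Pu)\,d\Pi$.

*Upper bound on $\mathcal E$.* We have $0\le u\le1$, and $u=0$ when $v\notin B$. When $v\in B$, conditioning on the first step gives $u\le1/Q+Pu$. By part 2 of Lemma 4.1,
$$\mathcal E\le(J+1)N^{1-\theta}/Q. \tag{7}$$

*Lower bound on $\mathcal E$.* By reversibility,
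$$\begin{aligned}3\mathcal E={}&\sum_{j=0}^J\frac12\iint(u_j(v)-u_j(v'))^2\,k_{s_j}(v-v')\min\{\pi_{s_j}(v),\pi_{s_j}(v')\}\,dv\,dv'\\&+\sum_{j=0}^{J-1}\int(u_j-u_{j+1})^2\min\{\pi_{s_j},\pi_{s_{j+1}}\}.\end{aligned}$$
Take $c$ from part 3 of Lemma 4.1, and write
$$g_j=\gamma_{c,s_j},\quad \bar u_j=\int u_jg_j,\quad V_j=\operatorname{Var}_{g_j}(u_j),\quad I_j=\int(u_j-u_{j+1})^2\min\{g_j,g_{j+1}\}.$$
Since $\pi_{s_j}\ge g_j$, inequality (6) gives
$$3\mathcal E\ge\frac\kappa n\sum_jV_j+\sum_jI_j. \tag{8}$$

*Chaining the levels.* We have $\int\sqrt{g_jg_{j+1}}=\cosh(n^{-1/2})^{-n/2}\ge e^{-1/4}$. By Cauchy–Schwarz,
$$\int\min\{g_j,g_{j+1}\}\ge\frac12\Big(\int\sqrt{g_jg_{j+1}}\Big)^2>0.3.$$
Now integrate
$$(\bar u_j-\bar u_{j+1})^2\le3\big[(\bar u_j-u_j)^2+(u_j-u_{j+1})^2+(u_{j+1}-\bar u_{j+1})^2\big]$$
against $\min\{g_j,g_{j+1}\}$. This gives $(\bar u_j-\bar u_{j+1})^2\le10(V_j+I_j+V_{j+1})$. Therefore
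$$(\bar u_0-\bar u_J)^2\le J\sum_{j<J}(\bar u_j-\bar u_{j+1})^2\le\frac{60nJ}\kappa\,\mathcal E\le0.06,$$
where the second step uses (8), and the third uses (7) and the choice of $Q$.

*The endpoints.* The function $u_J$ vanishes within distance $r$ of $c$. By Markov's inequality, $\bar u_J\le ns_J^2/r^2\le16/169<0.1$. The total variation distance between $\gamma_{0,4}$ and $\gamma_{c,4}$ is at most $|c|/(4\sqrt{2\pi})<0.1$. Hence the failure probability is at most $0.1+\sqrt{0.06}+0.1<1/2$. ∎

### A.3 Proof of Theorem 4.3

Each run of Search makes at most $Q+1$ calls, and there are $K\lceil\log_2(K/\delta)\rceil$ runs. This gives the bound on the number of calls.

By Lemma 4.2 and a union bound, with probability at least $1-\delta$, every round with $E\ge{\rm OPT}+3r$ finds a model. On this event, $E_-\le{\rm OPT}+3r$ throughout. We always have $|a_{\hat f}|^2\le E_+$, and at the end $E_+\le E_-+r$. Thus $|a_{\hat f}|^2\le{\rm OPT}+4r$, which is (2).

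For the population bound, let $\|\cdot\|$ be the $L^2(p)$ norm. Define the norm $\|f\|_\theta^2=\|\tau_f\|^2+\theta\|\beta_f\|^2$, and let $h$ minimize $\epsilon_\theta$ over $\mathcal M$. Consider the functions $(\tau_f-\tau_{f^*})^2$ for $f\in\mathcal M$, together with $(\tau_h-\tau_{f^*})^2+\theta(\beta_h-\beta_{f^*})^2$. There are at most $2N$ of them, and all take values in $[0,4]$.

Apply the one-sided Hoeffding inequality to each, with deviation $G(n)/2$. Combining with (2), we obtain, with probability at least $1-2\delta$,
$$\|\tau_{\hat f}-\tau_{f^*}\|^2\le\|h-f^*\|_\theta^2+\eta+G(n)\le\Big(\sqrt{\epsilon_\theta(h)}+\sqrt{\epsilon_\theta(f^*)}\Big)^2+\eta+G(n).$$
Take square roots, using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$. Then add $\|\tau_{f^*}-\tau_m\|\le\sqrt{\epsilon_\theta(f^*)}$ to obtain the stated bound. For the bound on $Q^\star$, run the algorithm with tolerance $\eta/2$, $\delta=1/6$, and $n=\lceil128\eta^{-2}\log(12N)\rceil$. ∎

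*Infinite families.* In the proof of (2), the size of $\mathcal M$ enters only in the last step of (4). Let $\rho=r/(9n)$, and note that $s_j\ge r/(9\sqrt n)$ for all $j\le J$. If $|b-b'|\le\rho$, then
$$|v-b|^2\ge\frac{|v-b'|^2}{1+1/n}-n\rho^2.$$
Consequently,
$$\int\sup_{|b-b'|\le\rho}\gamma_{b,s_j}\le(1+1/n)^{n/2}e^{n\rho^2/(2s_j^2)}\le e.$$
A cover by $N'$ balls therefore gives (4) with $N=eN'$. Minima become infima. If ${\rm OPT}$ is not attained, (5) holds for a minimizer $(a_h,b_h)$ in the closure of $\{(a_f,b_f)\}$.

### A.4 Proof of Lemma 5.2

Write $\gamma=\gamma_{0,1}$ and $|z|_w^2=\sum_xw_xz_x^2$. The set $U=\{z\in\Omega:q(z)<y\}$ is convex. Let $Z\sim\gamma$ and $\mu=\mathbb E[Z\mid Z\in U]$, so that $\mu\in\Omega$. We contract most of $U$ toward $\mu$.

*Most of $U$ is far from $\mu$.* Let $I$ be a set of $n-k$ coordinates with $w_x\ge w_*$, and define
$$U_1=\Big\{z\in U:\sum_{x\in I}(z_x-\mu_x)^2\ge(1-\xi)(n-k)\Big\}.$$
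For $u\ge0$, we have $\mathbb Ee^{-u(Z_x-\mu_x)^2}\le(1+2u)^{-1/2}\le e^{-u+u^2}$. A Chernoff bound with $u=\xi/2$, followed by (3), gives
$$\gamma(U\setminus U_1)\le e^{-\xi^2(n-k)/4}\le\xi\gamma(U).$$
Hence $\gamma(U_1)\ge(1-\xi)\gamma(U)\ge\alpha/2$. It also follows that $\mathbb E[|Z-\mu|_w^2\mid Z\in U]\ge\bar nw_*$, so
$$q(\mu)=\mathbb E[q(Z)\mid Z\in U]-\mathbb E[|Z-\mu|_w^2\mid Z\in U]<y-\bar nw_*.$$

*Contraction lowers the loss.* For $z\in U_1$, we have $|z-\mu|_w^2\ge\bar nw_*$. The point $\sigma z+(1-\sigma)\mu$ lies in $\Omega$, and
$$q(\sigma z+(1-\sigma)\mu)=\sigma q(z)+(1-\sigma)q(\mu)-\sigma(1-\sigma)|z-\mu|_w^2<y-(1-\sigma^2)\bar nw_*.$$
It therefore suffices to bound from below
$$\gamma_{0,\sigma}(\sigma U_1+(1-\sigma)\mu)=\gamma(U_1+\rho\mu),\qquad \rho=1/\sigma-1.$$

*The contracted set is large.* Let $W$ be any set with Gaussian barycenter $\mu_W$. By Jensen's inequality,
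$$e^{|\mu_W|^2/2}=\int e^{\langle\mu_W,z\rangle}d\gamma\ge\gamma(W)e^{|\mu_W|^2},$$
so $|\mu_W|^2\le2\log(1/\gamma(W))$. Let $\Lambda=\log(2/\alpha)$, and let $\mu_1$ be the barycenter of $U_1$. Then $|\mu|^2,|\mu_1|^2\le2\Lambda$. Applying Jensen's inequality again,
$$\gamma(U_1+\rho\mu)=\int_{U_1}e^{-\rho\langle\mu,z\rangle-\rho^2|\mu|^2/2}d\gamma\ge\gamma(U_1)e^{-\rho\langle\mu,\mu_1\rangle-\rho^2|\mu|^2/2}\ge e^{-\Lambda(1+\rho)^2}=(\alpha/2)^{1/\sigma^2}.\qquad∎$$

### A.5 Proof of Theorem 5.1

In this proof, $Q$ is a large parameter. We construct an instance on which $Q/2$ calls do not suffice.

*Parameters.* Choose $\xi>0$ with $\theta+4\xi<1$, and set
$$\sigma^2=1-\theta-4\xi,\qquad n=\lceil20\xi^{-2}\log Q\rceil.$$
We fix an integer $1\le k\le\xi n$ and a number $M>0$ at the end. Let
$$\Omega=\{z\in[-M,M]^n:|z|^2\le n\},\qquad \alpha=\gamma_{0,1}(\Omega)/Q,\qquad \alpha'=(\alpha/2)^{1/\sigma^2}.$$
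Conditioned on the cube, the squared coordinates of a standard Gaussian are independent and stochastically smaller than $\chi_1^2$. Since $\mathbb P(\chi_n^2\le n)\ge1/2$,
$$\gamma_{0,1}(\Omega)\ge\tfrac12\big(1-e^{-M^2/2}\big)^n. \tag{9}$$
The left side of (3) is at most $Q^{-5/2}$. Both of our final parameter choices have $\xi\alpha\ge Q^{-2}$ for large $Q$, so (3) holds.

*The codebook.* Consider all sets $\{z\in\Omega:q(z)<y\}$ with $q$ as in Lemma 5.2. The functions $y-q$ lie in a vector space of dimension $2n+1$, so these sets have VC dimension at most $2n+1$ (Dudley, 1978).

By the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), there is a set $C$ of size
$$|C|=O\big((n/\alpha')\log(1/\alpha')\big)$$
that meets every such set of $\gamma_{0,\sigma}$-measure at least $\alpha'$. We may discard the points outside $\Omega$. The set $C$ is nonempty, because $\Omega$ is itself such a set and $\gamma_{0,\sigma}(\Omega)\ge\gamma_{0,1}(\Omega)\ge\alpha'$.

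*The instance.* Let $p$ be uniform on $\mathcal X=\{1,\dots,n\}$, and let $f^*=m\equiv1/2$. Define $\zeta>0$ by $k\zeta^2=(1-\sigma^2)\bar n$, and let $\lambda=1/(2(M+\zeta))$. For $a,b\in\mathbb R^n$, write
$$f_{a,b}(x,t)=\tfrac12+\lambda\big(b_x+(2t-1)a_x\big).$$
The decoys are
$$\mathcal M_0=\{f_{a,b}:b\in C,\ a=\pm\zeta\mathbf 1_S,\ S\subset\mathcal X,\ |S|=k\}.$$
The hidden model is $h=f_{0,Z}$, where $Z$ is a standard Gaussian conditioned on $\Omega$. Let $\mathcal M=\mathcal M_0\cup\{h\}$. All these models take values in $[0,1]$, and
$$|\mathcal M|\le1+2\tbinom nk|C|. \tag{10}$$
The learner breaks ties by a fixed order in which $h$ comes last.

*Only $h$ is acceptable.* We have $\epsilon_{\rm PEHE}(h)=0$ and $\epsilon_\theta(h)=4\lambda^2\theta|Z|^2/n\le4\lambda^2\theta$. Every decoy $f$ satisfies
$$\epsilon_{\rm PEHE}(f)=4\lambda^2k\zeta^2/n\ge4\lambda^2(\theta+4\xi)(1-\xi)^3\ge4\lambda^2(\theta+\xi).$$
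Since $\zeta\le\sqrt{n/k}$, no decoy satisfies (1) when
$$\eta<\xi\big/\big(M+\sqrt{n/k}\big)^2. \tag{11}$$

*One call rarely returns $h$.* Fix any dataset, and let $L(a,b)$ be the loss of $f_{a,b}$ on it. Let $w_x$ be $\lambda^2$ times the number of triples with covariate $x$. Then $q(b)=L(0,b)$ has the form required by Lemma 5.2, and
$$\tfrac12\big(L(a,b)+L(-a,b)\big)=q(b)+\sum_xw_xa_x^2.$$
Let $S$ consist of the $k$ coordinates with the smallest weights, and let $w_*=\max_{x\in S}w_x$. Choosing the better sign of $a=\pm\zeta\mathbf 1_S$, we see that some decoy has loss at most
$$y=\min_{b\in C}q(b)+(1-\sigma^2)\bar nw_*.$$
So $\mathcal A$ returns $h$ only if $q(Z)<y$.

The set $\{z\in\Omega:q(z)<\min_Cq\}$ does not meet $C$, so its $\gamma_{0,\sigma}$-measure is less than $\alpha'$. By the contrapositive of Lemma 5.2, $\gamma_{0,1}\{z\in\Omega:q(z)<y\}<\alpha$. Thus $\mathcal A$ returns $h$ with probability less than $\alpha/\gamma_{0,1}(\Omega)=1/Q$.

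*Adaptive calls.* Consider a reduction that makes at most $Q/2$ calls. Fix its randomness, including its samples, and run it with the learner for $\mathcal M_0$. The datasets and output of this run do not depend on $Z$.

By a union bound, with probability at least $1/2$, the learner for $\mathcal M$ returns a decoy on all these datasets. In that case the run on $\mathcal M$ is identical to the run on $\mathcal M_0$. The output of the latter equals $h$ with probability zero. Under (11), the success probability is therefore at most $1/2$ on average over $Z$, and hence for some fixed $Z$.

*Part 1.* Take $\xi=1/\log Q$, $k=1$, and $M=\sqrt{2\log(2n)}$. Then $n=O(\log^3Q)$, and (9) gives $\alpha\ge1/(4Q)$. Hence
$$1/\alpha'\le(8Q)^{1/(1-\theta-4\xi)}=O\big(Q^{1/(1-\theta)}\big).$$
By (10), $|\mathcal M|=O(Q^{1/(1-\theta)}\log^7Q)$. The right side of (11) is of order $\log^{-4}Q$. Taking $Q$ to be a small constant multiple of $(N/\log^7N)^{1-\theta}$ proves the claim.

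*Part 2.* Take $\xi$ to be a small constant, so that $n=O(\log Q)$. Choose a constant $M$ large enough that (9) gives $\alpha\ge Q^{-1-\xi}/2$. Choose $k=\lceil\nu n\rceil$, with a constant $\nu\le\xi/2$ small enough that $\binom nk\le(en/k)^k\le Q^\xi$ for large $Q$. The right side of (11) is then bounded below by a positive constant, and
$$|\mathcal M|=O\big(Q^{\xi+(1+\xi)/(1-\theta-4\xi)}\log^2Q\big).$$
Let $Q=2N^{1-\theta-\omega}$. If $\xi$ is small enough in terms of $\theta$ and $\omega$, then $|\mathcal M|\le N$ for all large $N$. ∎

### A.6 Proof of Proposition 5.4

Given the labels $f^*(x_i,t)+(2t-1)\sqrt n\,u_i$, the learner returns a minimizer of $|a_f-u|^2+|b_f|^2$. Let $\theta_k=4/(k+3)$. The model $g_1=f_0$ satisfies the claim with weight $\theta_1=1$.

Suppose that $g_k$ satisfies it with weight $\theta_k$. Let $\phi=\theta_k/2$, call the learner with $u=-(1-\phi)a_{g_k}/\phi$ to obtain $f$, and set $g_{k+1}=(1-\phi)g_k+\phi f$. For every $h\in\mathcal M$,
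$$\begin{aligned}|a_{g_{k+1}}|^2=\phi^2|a_f-u|^2&\le|(1-\phi)a_{g_k}+\phi a_h|^2+\phi^2|b_h|^2\\&\le|a_h|^2+\big((1-\phi)\theta_k+\phi^2\big)|b_h|^2.\end{aligned}$$
The first inequality uses the optimality of $f$. The second uses convexity and the inductive hypothesis. Finally, $(1-\phi)\theta_k+\phi^2=4(k+2)/(k+3)^2\le\theta_{k+1}$. ∎
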